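# ON THE PRICE OF AN UNKNOWN VARIANCE IN COMBINING A LINEAR SMOOTHER WITH A LEAST SQUARES FIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the noise variance $\sigma^2$ is known, Mallows' $C_L$ combines two linear regression estimators with a loss that exceeds that of the best combination by $O_p(\sigma^2)$ (Blaker (1999)). We determine how far this extends to unknown variance. The errors are Gaussian, one estimator is a least squares fit with $N$ residual degrees of freedom, and the other reproduces it, commutes with it and adds $d\le N/2$ effective dimensions. If the mean is unrestricted and the stable rank of the difference of the two matrices tends to infinity, the square root of the minimax regret, in units of $\sigma$, is $(1+o(1))(\sqrt N-\sqrt{N-d})+O(1)$. Bounded regret is thus possible exactly when $d=O(\sqrt N)$. The optimal estimator uses the raw data as a third component, whereas every data-driven weighting of the two given estimators has maximal regret at least $d\sigma^2$. For two nested least squares fits we find the corresponding formulas under any bound on the bias. If the parametric rate must be kept on the smaller model, the optimal regret can jump by a power of the sample size.

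*Key words and phrases:* Unknown variance, minimax regret, lower bound, nested models, Mallows' $C_L$, Stein estimation.

## 1. Introduction and setup

We observe $y=\mu+\sigma\varepsilon$ in $R^n$, where $\mu$ holds the values of a regression function at the design points. Two linear estimators $M_1y$ and $M_2y$ are given. In the loss $n^{-1}\|\cdot\|^2$, the first has rate $r_1$ on a model $\Theta_1$ and the second has a faster rate $r_2$ on a submodel $\Theta_2$. A *hybrid* is an estimator

$$\hat\mu(\alpha)=\alpha M_1y+(1-\alpha)M_2y,$$

where $\alpha$ may be any measurable function of $y$. The oracle weight $\alpha^*$ minimizes $\|\hat\mu(\alpha)-\mu\|$ over $\alpha\in R$.

Blaker (1999) takes $\sigma$ as known and chooses $\hat\alpha$ by the $C_L$ criterion of Mallows (1973). The proof of his Theorem 2 gives

$$\|\hat\mu(\hat\alpha)-\mu\|^2-\|\hat\mu(\alpha^*)-\mu\|^2=O_p(\sigma^2), \tag{1.1}$$

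from which the hybrid inherits both rates. He remarks in closing that the theorem is unaffected if $\sigma^2$ is estimated consistently. We ask when (1.1) can be achieved with unknown $\sigma$ by any method, and what takes its place otherwise.

Unless stated otherwise, $\varepsilon\sim N(0,I)$. Throughout, $\Theta_2$ is a subspace of dimension $k$, $M_2$ is the orthogonal projection onto it, and

$$M_1M_2=M_2M_1=M_2 .$$

This holds for every symmetric smoother that reproduces $\Theta_2$, and for every matrix $M_1$ if $M_2=0$. Put

$$D=M_1-M_2,\qquad N=n-k,\qquad d=\frac{(\operatorname{tr}D)^2}{\operatorname{tr}(D'D)},\qquad \kappa=\kappa(D)=\frac{\operatorname{tr}(D'D)}{\lambda_{\max}(D'D)} .$$

We assume $\operatorname{tr}D\ne0$, since otherwise the $C_L$ weight does not involve $\sigma$. The effective dimension $d$ and the stable rank $\kappa$ are at most $N$. If $M_1$ is an orthogonal projection, both equal the rank of $D$.

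*Example 1.* Consistency of the variance estimator is not enough. Let $M_1$ be an orthogonal projection, $k$ fixed and $n^{2/3}\ll d\ll n$. The estimator $\hat\sigma^2=\|y-M_1y\|^2/n$ is consistent whenever $M_1y$ is. At $\mu=0$, $\sigma=1$ we have $\hat\sigma^2=1-d/n+O_p(n^{-1/2})$ and $\|Dy\|^2=d+O_p(d^{1/2})$. The $C_L$ weight $1-d\hat\sigma^2/\|Dy\|^2$ is then $(d/n)(1+o_p(1))$. The squared error is of order $d^3/n^2\to\infty$, so the rate $r_2=n^{-1}$ is lost.

A better variance estimator repairs this example, but it cannot restore (1.1) in general. Define the regret of an estimator $\tilde\mu$ by

$$R(\tilde\mu;\mu,\sigma)=\sigma^{-2}E\{\|\tilde\mu-\mu\|^2-\|\hat\mu(\alpha^*)-\mu\|^2\}.$$

For a set $\mathcal P$ of pairs $(\mu,\sigma)$, let $R_{\rm all}(\mathcal P)$ be the infimum of $\sup_{\mathcal P}R$ over all estimators, and let $R_{\rm hyb}(\mathcal P)$ be the infimum over hybrids. Our main classes are

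$$\mathcal P_t=\{(\mu,\sigma):\ \sigma>0,\ \|\mu-M_1\mu\|^2\le t\,E\|y-M_1y\|^2\},\qquad 0\le t\le1 .$$

On $\mathcal P_t$, bias accounts for at most a fraction $t$ of the expected residual sum of squares. The class $\mathcal P_1$ imposes no restriction. Put

$$\Phi_\nu(t)=\sqrt\nu-\sqrt{\nu-td},\qquad \nu\ge d,$$

which lies between $td/(2\sqrt\nu)$ and $td/\sqrt\nu$. For $d\le N/2$ and $N\to\infty$ we prove

$$R_{\rm all}(\mathcal P_t)^{1/2}=(1+o(1))\Phi_N(t)+O(1),\qquad R_{\rm hyb}(\mathcal P_t)^{1/2}=(1+o(1))\Phi_d(t)+O(1) \tag{1.2}$$

in two cases:

- for all $t$, when $M_1$ is an orthogonal projection and $d\ge3$ (Theorem 3);
- for $t=1$ and general $M_1$, when $\kappa\to\infty$ (Theorem 4).

Take a projection with bias and variance balanced, so that $d\asymp nr_1$ and $t\asymp r_1\to0$, and let $k$ be fixed. The minimax regret per observation is then of order $n^{-1}+r_1^3$ for hybrids and $n^{-1}+r_1^4$ for arbitrary estimators. If the rate $n^{-1}$ on $\Theta_2$ is also required, the answer is discontinuous. It is $n^{-1}$ for $r_1=O(n^{-1/4})$, and $r_1^3\gg n^{-3/4}$ for $r_1\gg n^{-1/4}$ (Corollary 1).

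Much has been proved about combining linear estimators when $\sigma$ is known. Leung and Barron (2006) and Bellec (2018) match the best of finitely many estimators with leading constant one. Peng (2026) finds minimax rates for convex weights and, under a stable rank condition, for linear weights. Bellec (2018, Section 6) also studies the robustness of his procedure to a misspecified variance. For unknown $\sigma$, Giraud (2008) and Baraud *et al.* (2009, 2014) give risk bounds in which the oracle risk carries a factor larger than one. We know of no earlier lower bound on the regret caused by not knowing $\sigma$. Our lower bounds hide part of the variance in the mean, a device from variance estimation; see Spokoiny (2002) and Wang *et al.* (2008). That an estimator may have to leave even a convex comparison class was shown in a different problem by Vaškevičius and Zhivotovskiy (2023).

## 2. The estimators

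First let $M_1$ be an orthogonal projection. Put $m=N-d$ and $S^2=\|y-M_1y\|^2/m$, and for $0\le c\le1$ let

$$\hat\alpha_c=1-c\min\{1,\ dS^2/\|Dy\|^2\}.$$

The weight $\hat\alpha_1$ is Blaker's weight with $S^2$ in place of $\sigma^2$, truncated at zero. The hybrid that attains (1.2) has $c=\sqrt{1-t}$. The unrestricted estimator that attains (1.2) is

$$\tilde\mu_t=c\,\hat\mu(\hat\alpha_1)+(1-c)\,y,\qquad c=\big(\sqrt{1-td/N}-7N^{-1/2}\big)_+ . \tag{2.1}$$

The reason for adding the raw data is as follows. Signal left in the residuals inflates $S^2$, and $\hat\alpha_1$ then shrinks too much. This signal cannot be told from noise. However, a small multiple of the residual vector recovers part of it, so it brings a gain precisely when $S^2$ is too large.

For general $M_1$, let $V$ be the span of the matrices $I-M_1$ and $I-M_2$. The estimators $y-By$, $B\in V$, are the affine combinations of $M_1y$, $M_2y$ and $y$. Let $g$ be the vector in the plane $\{By:B\in V\}$ determined by

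$$\langle g,By\rangle=\operatorname{tr}B\quad\text{for all }B\in V .$$

Minimizing $C_L$ over these combinations with a trial variance $v$ gives $y-vg$. The direction of $g$ minimizes the generalized cross-validation criterion $\|By\|^2/(\operatorname{tr}B)^2$, a connection that goes back to Li (1985). With $\rho=\min_\alpha\|y-\hat\mu(\alpha)\|$, define

$$\tilde\mu_G=y-\hat v\,g,\qquad \hat v=\min\big\{(1-N^{-1/2})\rho/\|g\|,\ 2\rho^2/N\big\}. \tag{2.2}$$

The residual of $\tilde\mu_G$ is therefore shorter than that of any hybrid. If $(I-M_1)y$ and $(I-M_2)y$ are linearly dependent, put $\tilde\mu_G=y$.

## 3. Bounds on the regret

Below, $C$ denotes absolute constants, $|Z|_q=(E|Z|^q)^{1/q}$, and $\eta\sim N(0,I_n)$ is independent of $\varepsilon$. We begin with the lower bounds.

**THEOREM 1.** *Let $0<t<1$. Suppose $\mathcal P$ contains $(0,1)$ and is invariant under translation of $\mu$ by elements of $\Theta_2$. Put $p=P\{(\sqrt t\,\eta,\sqrt{1-t})\notin\mathcal P\}$. Then $R_{\rm all}(\mathcal P)\ge0$ and*

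$$R_{\rm all}(\mathcal P)^{1/2}\ge\Phi_N(t)-CN^{1/2}p^{1/8},\qquad R_{\rm hyb}(\mathcal P)^{1/2}\ge\Phi_d(t)-CN^{1/2}p^{1/8}. \tag{3.1}$$

*If an estimator has maximal regret $R_0$ on $\Theta_2\times\{1\}$ and $R_1$ on $\mathcal P$, then*

$$(1-t)R_1\ge t^2d-2t\sqrt{NR_0}-CtNp^{1/4}. \tag{3.2}$$

PROOF. Fix $\tilde\mu$ with $R_1<\infty$, and put $Q=I-M_2$ and $f=Q\tilde\mu$. Let $\theta\sim N(0,LM_2)$ be independent of $(\eta,\varepsilon)$, and consider

$$\text{(A)}\quad \mu=\theta,\ \sigma^2=1;\qquad\qquad \text{(B)}\quad \mu=\theta+\sqrt t\,\eta,\ \sigma^2=1-t .$$

The law of $y$ is the same in both cases. Under (B) we have $E(Q\mu\mid y)=tQy$. Also, the event $\Omega=\{(\mu,\sigma)\in\mathcal P\}$ is determined by $Q\eta$ and has probability $1-p$.

Every hybrid, including the oracle, estimates $M_2\mu$ by $M_2y$, with risk $k\sigma^2$. In both cases the Bayes risk for $M_2\mu$ is at least $k\sigma^2L/(L+1)$, even given $Q\eta$ and $Q\varepsilon$. Hence $\tilde\mu$ gains at most $k/L$ on this component. Under (A) the oracle estimates $Q\mu=0$ without error, so

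$$E\|f\|^2\le R_0+k/L . \tag{3.3}$$

Letting $L\to\infty$ shows that $R_1\ge R_0\ge0$.

Let $z_*$ be the projection of $Qy$ onto the line spanned by $Dy$, and put $d_*=E\|z_*\|^2\le N$. By the Cauchy–Schwarz inequality,

$$d_*=E\frac{\langle y,Dy\rangle^2}{\|Dy\|^2}\ge\frac{(E\langle y,Dy\rangle)^2}{E\|Dy\|^2}=d .$$

Since $M_2y+tz_*$ is a hybrid, under (B)

$$E\,1_\Omega\{\|f-Q\mu\|^2-\|tz_*-Q\mu\|^2\}\le(1-t)R_1+k/L . \tag{3.4}$$

For an arbitrary estimator take $z=Qy$ and $\nu=N$. For a hybrid we may instead take $z=z_*$ and $\nu=d_*$. In either case

$$E\|z\|^2=\nu,\qquad \langle Qy,z\rangle=\|z\|^2,\qquad \langle Qy,f\rangle=\langle z,f\rangle .$$

Suppose $R_0\le a\le t^2\nu$, and put $\gamma=\sqrt{a/\nu}\le t$. By convexity, the expression in braces in (3.4) is at least

$$W=\|\gamma z-Q\mu\|^2+2\langle\gamma z-Q\mu,\ f-\gamma z\rangle-\|tz_*-Q\mu\|^2 .$$

Conditioning on $y$ gives

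$$EW=\nu(\gamma^2-2\gamma t)+2(t-\gamma)\{\gamma\nu-E\langle z,f\rangle\}+t^2d_* .$$

By (3.3), $E\langle z,f\rangle\le\{\nu(a+k/L)\}^{1/2}$, which tends to $\gamma\nu$ as $L\to\infty$.

The lengths of $\gamma z-Q\mu$ and $tz_*-Q\mu$ have $L^4$ norm at most $C\sqrt{tN}$. For large $L$, the length of $f-\gamma z$ has $L^2$ norm at most $3t\sqrt N$. Thus $|W|_{4/3}\le CtN$, and Hölder's inequality gives $E1_\Omega W\ge EW-CtNp^{1/4}$. Letting $L\to\infty$ in (3.4), we get

$$(1-t)R_1\ge a-2t\sqrt{\nu a}+t^2d_*-CtNp^{1/4}. \tag{3.5}$$

If $R_0\le t^2N$, then $a=R_0$ and $\nu=N$ give (3.2). Otherwise the right side of (3.2) is negative.

If $R_1\le t^2\nu$, take $a=R_1$ and divide (3.5) by $t$ to obtain

$$(\sqrt\nu-\sqrt{R_1})^2\le\nu-td_*+CNp^{1/4}.$$

Otherwise $\sqrt{R_1}>t\sqrt\nu\ge\sqrt\nu-\sqrt{\nu-td_*}$. In both cases

$$\sqrt{R_1}\ge\sqrt\nu-\sqrt{\nu-td_*}-CN^{1/2}p^{1/8}.$$

For $\nu=N$ and for $\nu=d_*$ the right side increases with $d_*$, and (3.1) follows. □

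For $\mathcal P=\mathcal P_1$ we have $p=0$, so letting $t\to1$ gives

$$R_{\rm all}(\mathcal P_1)\ge(\sqrt N-\sqrt{N-d})^2,\qquad R_{\rm hyb}(\mathcal P_1)\ge d . \tag{3.6}$$

These orders of magnitude do not depend on very small values of $\sigma$. Taking $t=1/2$ gives the same orders when $\sigma^2$ is known to lie in $[1/2,1]$.

Since (1.1) is a statement in probability, we also show that the obstruction does not come from rare events.

**THEOREM 2.** *In the setting of Theorem 1, let $n\to\infty$ with $p\to0$, $\kappa\to\infty$, $td/\sqrt n\to\infty$ and $k=o(t^2d)$. Suppose $\|\tilde\mu\|^2=o_p(t^2d^2/n)$ when $(\mu,\sigma)=(0,1)$. Then along some sequence $(\mu_n,\sqrt{1-t})\in\mathcal P$,*

$$\|\tilde\mu-\mu_n\|^2-\|\hat\mu(\alpha^*)-\mu_n\|^2\ge t^2d\,(1+o_p(1)).$$

PROOF. The assumptions imply $t^2d\to\infty$ and $t\sqrt n\to\infty$. Let $\mu=\sqrt t\,\eta$ and $\sigma^2=1-t$. Then $y\sim N(0,I)$, and $\mu=ty+\omega$ with $\omega\sim N(0,t(1-t)I)$ independent of $y$. Hence

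$$\|\tilde\mu-\mu\|^2-\|\mu\|^2\ge-2t\|\tilde\mu\|\,\|y\|-2\langle\tilde\mu,\omega\rangle=o_p(t^2d).$$

Put $F=\{\operatorname{tr}D/\operatorname{tr}(D'D)\}D$. Both $\|Fy\|^2$ and $\langle Fy,y\rangle$ have mean $d$. Their variances are at most $2d^2/\kappa$ and $2d$ respectively. The hybrid $M_2y+tFy$ therefore satisfies

$$\begin{aligned}\|M_2y+tFy-\mu\|^2-\|\mu\|^2&\le\|M_2\varepsilon\|^2+t^2\|Fy\|^2-2t^2\langle Fy,y\rangle-2t\langle Fy,\omega\rangle\\&=-t^2d\,(1+o_p(1)).\end{aligned}$$

This proves the inequality for the random $\mu$. Since $p\to0$, Fubini's theorem provides the sequence $\mu_n$. □

We turn to upper bounds. The estimators of Section 2 are scale equivariant and estimate $M_2\mu$ by $M_2y$. Their remaining component depends only on $(I-M_2)y$. In the proofs we may therefore take $\sigma=1$, $M_2=0$ and $n=N$.

**LEMMA 1.** *Let $M_1$ be an orthogonal projection, $3\le d\le N/2$ and $0\le c\le1$. Put $b=(ES^2)^{1/2}/\sigma\ge1$ and $\psi=\max(1-c,\ cb-b^{-1})$. Then*

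$$R(\hat\mu(\hat\alpha_c);\mu,\sigma)^{1/2}\le\sqrt d\,\psi+7 .$$

PROOF. Write $x=\|Dy\|$, $T=\langle\varepsilon,Dy\rangle$ and $h(x,s)=\min(x,ds^2/x)$. The square root of the regret is $|T/x-c\,h(x,S)|_2$.

Stein's (1981) identity gives

$$E(T/x^2)=(d-2)Ex^{-2},\qquad E(T^2/x^2)=1+(d-1)E(T/x^2).$$

Since $x$ is stochastically smallest at $\mu=0$,

$$E\{(T-d+2)^2/x^2\}=1+(d-2)Ex^{-2}\le2 . \tag{3.7}$$

Next,

$$|(d-2)/x-h(x,1)|\le\max\{(d-2-x^2)_+/x,\ 2/\sqrt d\}.$$

The first term of the maximum decreases in $x$. Its second moment is at most 2, by (3.7) at $\mu=0$, where $T=x^2$. It follows that

$$|T/x-h(x,1)|_2\le\sqrt2+\sqrt{10/3}.$$

The function $h(x,\cdot)$ is Lipschitz with constant $2\sqrt d$. By the Gaussian Poincaré inequality, $E(S-b)^2\le2\operatorname{Var}S\le2/m$. As $d\le m$,

$$|h(x,S)-h(x,b)|_2\le2\sqrt2 .$$

Finally, $h(x,1)-c\,h(x,b)\le(1-c)\sqrt d$. Considering separately $x\le\sqrt d$, $\sqrt d\le x\le b\sqrt d$ and $x\ge b\sqrt d$, we also find $c\,h(x,b)-h(x,1)\le\sqrt d\,(cb-b^{-1})_+$. The triangle inequality completes the proof, since $3\sqrt2+\sqrt{10/3}<7$. □

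**THEOREM 3.** *Let $M_1$ be an orthogonal projection, $3\le d\le N/2$ and $0\le t\le1$. Then $R_{\rm hyb}(\mathcal P_t)\ge R_{\rm all}(\mathcal P_t)\ge1$, and*

$$\begin{aligned}(1-N^{-1/6})\Phi_N(t)-C&\le R_{\rm all}(\mathcal P_t)^{1/2}\le\Phi_N(t)+14,\\ (1-N^{-1/6})\Phi_d(t)-C&\le R_{\rm hyb}(\mathcal P_t)^{1/2}\le\Phi_d(t)+7 .\end{aligned}$$

*The upper bounds hold for (2.1) and for $\hat\mu(\hat\alpha_c)$ with $c=\sqrt{1-t}$, respectively.*

PROOF. For the lower bounds we keep $M_2$ general. Under the prior $\mu\sim N(0,LM_1)$ with $\sigma=1$, the Bayes risk is $(k+d)L/(L+1)$. The average oracle loss is $k+(d-1)L/(L+1)$. Letting $L\to\infty$ gives the bound 1.

For $t>0$, apply Theorem 1 with $t'=(1-u)t$, where $u=N^{-1/3}$. The pair $(\sqrt{t'}\eta,\sqrt{1-t'})$ lies in $\mathcal P_t$ whenever $\|\eta-M_1\eta\|^2\le m(1+u)$. Hence $p\le\exp(-mu^2/8)\le\exp(-N^{1/3}/16)$. The identity $1-\sqrt{1-x}=x/(1+\sqrt{1-x})$ shows that $\Phi_\nu(t')\ge(1-\sqrt u)\Phi_\nu(t)$, and the lower bounds follow.

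On $\mathcal P_t$ we have $1-t\le b^{-2}\le1$. For $c=\sqrt{1-t}$ this gives $\psi=1-\sqrt{1-t}$, and Lemma 1 yields the upper bound for hybrids.

The estimator (2.1) equals $\hat\mu(\hat\alpha_c)+(1-c)(y-M_1y)$. The second term changes the risk by

$$m\{(1-c)^2b^2-2(1-c)(b^2-1)\}=m(cb-b^{-1})^2-m(b-b^{-1})^2 .$$

Since $|cb-b^{-1}|\le\psi$ and $d+m=N$, Lemma 1 gives

$$R(\tilde\mu_t;\mu,\sigma)\le(\sqrt N\psi+7)^2-m(b-b^{-1})^2 .$$

Put $c_0=\sqrt{1-td/N}$. If $\psi=1-c$, then $\sqrt N\psi\le\Phi_N(t)+7$ and we are done. Otherwise $c>0$, so $c=c_0-7N^{-1/2}$ and $\sqrt N\psi+7\le\sqrt N(c_0b-b^{-1})$. The regret is then at most

$$N(c_0b-b^{-1})^2-m(b-b^{-1})^2=N(1-c_0)^2+d(b^2-1)(1-t-b^{-2})\le\Phi_N(t)^2 . \qquad\square$$

**COROLLARY 1.** *In the setting of Theorem 3, let $n\to\infty$ with $k$ bounded and $t\le1/2$. Consider estimators that keep the parametric rate, meaning that $\sigma^{-2}E\|\tilde\mu-\mu\|^2=O(1)$ uniformly over $\mu\in\Theta_2$ and $\sigma>0$.*

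(i) *If $td=O(\sqrt n)$, then $\tilde\mu_t$ is such an estimator and has bounded regret on $\mathcal P_t$.*

(ii) *If $td/\sqrt n\to\infty$, every such estimator has maximal regret at least $(1+o(1))\,t^2d/(1-t)$ on $\mathcal P_t$. The hybrid $\hat\mu(\hat\alpha_1)$ keeps the parametric rate and attains this bound.*

PROOF. On $\Theta_2$ the oracle has risk $k\sigma^2$, so (i) follows from Theorem 3. The lower bound in (ii) is (3.2), applied with $t'$ as above. For attainment, use Lemma 1 with $c=1$. Then $\psi=0$ on $\Theta_2$ and $\psi\le t/\sqrt{1-t}$ on $\mathcal P_t$. □

For general smoothers we need some standard moment bounds. For a matrix $B\ne0$ and $\sigma=1$, put

$$s(B)^2=E\|By\|^2,\qquad T(B)=\langle\varepsilon,By\rangle-\operatorname{tr}B .$$

**LEMMA 2.** *If $\kappa(B)\ge32$, the $L^{16}$ norms of*

$$T(B)/s(B),\qquad \kappa(B)^{1/2}\{\|By\|/s(B)-1\},\qquad s(B)/\|By\|$$

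*are at most $C$. Moreover, $|s(B)/\|By\||_2\le(1-2/\kappa(B))^{-1/2}$.*

PROOF. The variable $T(B)$ is a centered quadratic polynomial in $\varepsilon$ with variance at most $2s(B)^2$. All $L^q$ norms of such polynomials are equivalent, which gives the first bound. The second is Gaussian concentration, since $\|By\|$ is Lipschitz with constant at most $s(B)\kappa(B)^{-1/2}$.

For the rest, normalize $s(B)=1$ and put $r=\kappa(B)$ and $\tau=\operatorname{tr}(B'B)\le1$. The eigenvalues of $B'B$ are at most $\tau/r$. Diagonalizing and using the concavity of the logarithm gives, for $u\ge0$,

$$Ee^{-u\|By\|^2}\le(1+2u\tau/r)^{-r/2}\exp\Big\{-\frac{u(1-\tau)}{1+2u\tau/r}\Big\}\le(1+2u/r)^{-r/2}.$$

Integrating against $u^{j-1}/\Gamma(j)$ yields $E\|By\|^{-2j}\le(1-2j/r)^{-j}$ for positive integers $j<r/2$. □

**THEOREM 4.** *Let $d\le N/2$ and $\kappa\ge300$. Then*

$$\begin{aligned}\Phi_N(1)&\le R_{\rm all}(\mathcal P_1)^{1/2}\le(1+C\kappa^{-1/2})\Phi_N(1)+C,\\ \sqrt d&\le R_{\rm hyb}(\mathcal P_1)^{1/2}\le(1+C\kappa^{-1})\sqrt d+C .\end{aligned}$$

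*The upper bounds hold for (2.2) and for the hybrid with the smallest residual sum of squares, respectively.*

PROOF. The lower bounds are (3.6). The least squares hybrid has regret $E\{(\operatorname{tr}D+T(D))^2/\|Dy\|^2\}$, so its bound follows from Lemma 2. It remains to study (2.2).

After the reduction, $V$ is spanned by $I$ and $D_0=D-N^{-1}(\operatorname{tr}D)I$. These matrices are orthogonal in the trace inner product. We have

$$\operatorname{tr}(D_0'D_0)=(1-d/N)\operatorname{tr}(D'D),\qquad \lambda_{\max}(D_0'D_0)\le4\lambda_{\max}(D'D),$$

so $\kappa(D_0)\ge\kappa/8$. By the triangle and Cauchy–Schwarz inequalities, $\kappa(B)^{-1}\le N^{-1}+8/\kappa\le9/\kappa$ for all nonzero $B\in V$. Lemma 2 thus applies throughout $V$.

Let $w$ be the projection of $\varepsilon$ onto $\{By:B\in V\}$, and put $\xi=\|w-g\|$. Choose a basis $B_1,B_2$ of $V$ such that the Gram matrix $G$ of $B_1y,B_2y$ has mean $I_2$. The identity

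$$(\det G)^{-1/2}=\frac1{2\pi}\int_0^{2\pi}\|(B_1\cos\phi+B_2\sin\phi)y\|^{-2}\,d\phi$$

and Lemma 2 give $|1/\det G|_4\le C$. In particular, $g$ is defined almost surely. Since $\langle w-g,B_iy\rangle=T(B_i)$,

$$\xi^2\le\{T(B_1)^2+T(B_2)^2\}\operatorname{tr}G/\det G .$$

Hölder's inequality now gives $E\xi^4\le C$.

We next bound the realized regret $\Delta=\|\tilde\mu_G-\mu\|^2-\|\hat\mu(\alpha^*)-\mu\|^2$. Put $\ell=\hat v\|g\|\le(1-N^{-1/2})\rho$. The oracle's residual lies in the plane and has length at least $\rho$, so

$$\Delta\le\|w-\hat vg\|^2-(\rho-\|w\|)_+^2 .$$

There are three cases.

(a) If $\hat v\le1$, then $\Delta\le(\xi+\|g\|-\ell)^2$.

(b) If $\hat v>1$ and $\rho-\ell\ge2\xi$, then $\|w-\hat vg\|\le\xi+\ell-\|g\|\le\rho-\|w\|$, so $\Delta\le0$.

(c) If $\hat v>1$ and $\rho-\ell<2\xi$, then $\rho<2\xi\sqrt N$, and hence $\hat v\le2\rho^2/N\le8\xi^2$. Also

$$\|w-\hat vg\|^2=(\|w\|-\ell)^2+2\hat v(\|w\|\|g\|-\langle w,g\rangle)\le(\|w\|-\ell)^2+\hat v\xi^2 .$$

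Here $(\|w\|-\ell)^2$ is at most $(\rho-\|w\|)^2$ if $\|w\|\le\ell$, and at most $\xi^2$ otherwise. So $\Delta\le\xi^2+8\xi^4$.

In all cases,

$$\Delta_+^{1/2}\le(\|g\|-\ell)_++\xi+3\xi^2 . \tag{3.8}$$

To control the first term we bound $\rho$ from below. Let $e$ be a unit vector of which $\mu$ is a multiple, and put $\bar D=(I-ee')D$. Every hybrid residual differs from $\varepsilon$ by a combination of the orthogonal vectors $e$ and $\bar Dy$. Therefore

$$\rho^2\ge\|\varepsilon\|^2-\langle\varepsilon,e\rangle^2-\{\operatorname{tr}\bar D+T(\bar D)\}^2/\|\bar Dy\|^2 .$$

We have $\operatorname{tr}(\bar D'\bar D)\ge(1-\kappa^{-1})\operatorname{tr}(D'D)$ and $\operatorname{tr}\bar D=\operatorname{tr}D-e'De$. It follows that

$$\kappa(\bar D)\ge\kappa-1,\qquad |\operatorname{tr}\bar D|/s(\bar D)\le(\sqrt d+1)(1+\kappa^{-1}).$$

By Lemma 2, $|\operatorname{tr}\bar D+T(\bar D)|/\|\bar Dy\|\le\sqrt d+\zeta$ for some $\zeta\ge0$ with $|\zeta|_4\le C(1+\sqrt{d/\kappa})$.

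Put $\rho_0=\sqrt{N-d}\ge\sqrt{N/2}$ and $U=(\rho_0-\rho)_+$. Then

$$\rho_0U\le(\rho_0^2-\rho^2)_+\le\big|\|\varepsilon\|^2-N\big|+\langle\varepsilon,e\rangle^2+2\sqrt d\,\zeta+\zeta^2,$$

so that

$$|U|_2\le C\{1+d/\sqrt{N\kappa}\}\le C\{1+\kappa^{-1/2}\Phi_N(1)\}.$$

For the two terms in the definition of $\hat v$ we have

$$(1-N^{-1/2})\rho\ge\rho_0-U-1,\qquad (1-2\rho^2/N)_+\le\min(1,2U/\rho_0).$$

Whichever term is smaller,

$$(\|g\|-\ell)_+\le\Phi_N(1)+1+3U+(\|g\|-\sqrt N)_+ .$$

The last term has $L^2$ norm at most $C$, because $\|g\|\le\|\varepsilon\|+\xi$. Taking $L^2$ norms in (3.8) finishes the proof. □

The inequalities between random variables in this proof do not use normality. Suppose, as Blaker does, that the errors are i.i.d. with mean 0, variance 1 and a finite fourth moment, and let $\kappa\to\infty$. Then $\operatorname{Var}T(B)=O(s(B)^2)$ and $\operatorname{Var}\|By\|^2=O(s(B)^4/\kappa(B))$. Chebyshev's inequality gives $G\to I_2$ in probability, $\xi=O_p(1)$ and $U=O_p(1+d/\sqrt{N\kappa})$. Hence, if $d=O(\sqrt N)$, the loss of $\tilde\mu_G$ exceeds that of the oracle by at most $O_p(\sigma^2)$ along every sequence $(\mu,\sigma)$.

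## 4. Two applications

The simulation in Blaker (1999) combines a cubic smoothing spline with a straight line. For a deterministic smoothing parameter giving degrees of freedom of order $n^{1/5}$, both $d$ and $\kappa$ are of order $n^{1/5}$. By Theorem 4, every rule for choosing the weight has maximal regret of order at least $n^{1/5}$ when $\mu$ and $\sigma$ are unrestricted. The estimator (2.2) has bounded regret.

Smoothness assumptions reduce the price but need not remove it. Let $\mu_0,\dots,\mu_{n-1}$ be coordinates in an orthonormal basis, fix $\beta>0$, and let

$$\mathcal P=\Big\{(\mu,\sigma):\ \sum_{j\ge1}j^{2\beta}\mu_j^2\le n,\ \ \tfrac12\le\sigma^2\le1\Big\}.$$

This is a discrete Sobolev ellipsoid, with $\beta$ playing the role of smoothness divided by the number of covariates. Let $M_2$ keep the coordinate $j=0$, and let $M_1$ keep those with $j\le d=\lceil n^{1/(2\beta+1)}\rceil$.

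Theorem 1 applies with $t=n^{-2\beta}/2$, for which $p\le P(\chi_n^2>2n)\le e^{-n/8}$. For the upper bounds, estimate the coordinates $d<j<n/2$ by zero, as every hybrid does. On the remaining coordinates the parameter lies in $\mathcal P_t$ with $t=6\cdot4^\beta n^{-2\beta}$, and Theorem 3 applies for large $n$. Thus

$$1+R_{\rm hyb}(\mathcal P)\asymp1+n^{1/(2\beta+1)-4\beta},\qquad 1+R_{\rm all}(\mathcal P)\asymp1+n^{2/(2\beta+1)-1-4\beta}.$$

There are two thresholds.

- A hybrid with bounded regret exists if and only if $\beta\ge(\sqrt3-1)/4\approx0.183$.
- An estimator with bounded regret exists if and only if $\beta\ge(\sqrt{17}-3)/8\approx0.140$.

Below the second threshold, (3.2) and Lemma 1 show that the best regret compatible with the parametric rate on $\Theta_2$ has order $n^{1/(2\beta+1)-4\beta}$. The optimal exponent therefore jumps at that threshold from 0 to $(5-\sqrt{17})/4\approx0.219$. By Theorem 2, no estimator satisfies (1.1) uniformly on $\mathcal P$ below it. This happens although $\sigma^2$ can be estimated consistently, uniformly on $\mathcal P$, for every $\beta>0$.

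For nested least squares fits, the price depends little on which oracle is used. The proof of Theorem 1 then compares only with the weights $0$ and $t$, so it also applies to the convex weights of Hansen (2007). Comparing with the weight 1 replaces $t^2d$ by $(2t-1)d$. Letting $t\to1$, we see that (3.6) holds even against the better of $M_1y$ and $M_2y$. Conversely, suppose the oracle may weight a chain of nested fits from $M_2$ to $M_1$, with $J$ increments of rank at least 3. Apply Lemma 1 to each increment and replace 7 by $7\sqrt J$ in (2.1). The proof of Theorem 3 then bounds the square root of the regret by $\Phi_N(t)+14\sqrt J$.

We have not found matching upper bounds when $t<1$ and $M_1$ is not a projection. Nor have we treated an $M_2$ that is not a projection, or smoothing parameters chosen from the data.
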